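# A Note on the Cost of Making a Kernel Support Vector Machine Degenerate

Claude

*Autonomous unpublished manuscript*

## Abstract

Rifkin, Pontil and Verri showed that one added point can force the weight vector of a linear Support Vector Machine (SVM) to zero. We ask how many added points it takes to force the weight vector of a kernel SVM close to zero. For kernels $\sum_j a_j(x\cdot x')^j$ with regularly behaved coefficients, we find the answer up to constant factors that do not depend on the dimension. If the $\ell$ training points carry a linear signal, the answer is the largest $j\le\ell$ such that $a_j\ell^{2j}\ge1$. Every exponent between 0 and 1 occurs: for $a_j=(j!)^{-s}$ with $s>2$, the cost is of order $\ell^{2/s}$. We also determine what fewer points can do. The SVM loses its kernel one degree at a time, at explicit thresholds, and between two thresholds the worst added points turn it into the SVM of a Taylor polynomial of the kernel.

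## 1 Introduction

Let $S$ consist of $\ell$ examples $(x_i,y_i)$, with $x_i$ in the unit ball of $\mathbb R^d$ and $y_i\in\{-1,1\}$. We name the classes so that the positive class is at least as large as the negative class. Our kernels have the form

$$k(x,x')=K(x\cdot x'),\qquad K(t)=\sum_{j\ge1}a_jt^j,$$

where $K$ is entire, $a_j\ge0$ and $a_1>0$. A constant term would be absorbed by the threshold, so we omit it.

Write $H$ for the reproducing kernel Hilbert space and $\phi(x)=k(x,\cdot)$ for the feature map. The space $H$ is the orthogonal sum of spaces of homogeneous polynomials. Accordingly $\phi=\sum_j\phi_j$, with

$$\phi_j(tx)=t^j\phi_j(x),\qquad \|\phi_j(x)\|^2=a_j|x|^{2j}.$$

We write $\phi_{\le q}$ and $\phi_{\ge q}$ for the sums over $j\le q$ and $j\ge q$. On the unit ball, $\|\phi(x)\|\le\beta:=\sqrt{K(1)}$.

With $h(t)=\max(0,1-t)$ and a penalty $C>0$, the SVM solves

$$\min_{w\in H,\ b\in\mathbb R}\quad \tfrac12\|w\|^2+C\sum_i h\big(y_i(w(x_i)+b)\big).$$

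The optimal $w$ is unique, although $b$ need not be [2]. By the KKT conditions, $(w,b)$ is optimal exactly when there are weights $\omega_i\in[0,1]$ with

$$w=C\sum_i\omega_iy_i\phi(x_i),\tag{1}$$

$$\sum_i\omega_iy_i=0,\tag{2}$$

$$h\big(y_i(w(x_i)+b)\big)=\omega_i\big(1-y_i(w(x_i)+b)\big)\quad\text{for all }i.\tag{3}$$

Rifkin, Pontil and Verri [1] call a problem *degenerate* if $w=0$. They characterize degenerate data and deduce that any linear problem becomes degenerate when one suitable point is added. The characterization holds in any feature space. The one-point theorem does not transfer, because the feature vector it requires need not be of the form $\phi(z)$.

At the other extreme are bounded kernels. Their robustness was established by Christmann and Steinwart [3] and by Hable and Christmann [4]: at fixed normalized regularization, a vanishing fraction of added points has a vanishing effect. Kanamori, Fujiwara and Takeda [5] allow unbounded kernels in their study of the breakdown point of an SVM modified to discard outliers. Work on data poisoning gives attack algorithms [6], bounds on the damage done by a given fraction of constrained points [7], and thresholds on the fraction needed to reach a target model [8]. The teaching dimension of kernel perceptrons [9] counts examples when there are no clean data to overcome. We know of no earlier result that determines the number of added points in the range between a constant and a constant fraction of $\ell$.

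In this note we determine that number for dot-product kernels with regular coefficients (Theorem 9). We then find the worst effect of a smaller number of points (Theorem 10). For example, take $a_j=(j!)^{-4}$ and data with a linear signal. The number of points needed to make $w$ nearly zero is of order $\ell^{1/2}$. Between $\ell^{1/3}$ and $\ell^{1/2}$ points, the worst outcome is the linear SVM of the clean data. Between $\ell^{1/4}$ and $\ell^{1/3}$ it is the quadratic SVM, and so on. These results take $C$ proportional to $1/\ell$. For factorial coefficients we show that the cost is the same for fixed $C$ in fixed dimension (Theorem 11), and we find how far away the added points must lie (Theorem 12).

## 2 The Cost of Degeneracy

We add to $S$ a collection $\mathcal A$ of $m$ labeled points. They may lie anywhere in $\mathbb R^d$, repetitions are counted, and $C$ is unchanged. We denote by $(\hat w,\hat b)$ any solution of the enlarged problem.

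Exact degeneracy is quickly dealt with. Adding a positive copy of each negative point gives $\hat w=0$: take $b=1$, and put weight 1 on these pairs and 0 elsewhere. If all $a_j$ are positive and the $x_i$ are distinct, no smaller collection works. Indeed, when $\hat w=0$, condition (3) gives weight 1 to an entire class. By polynomial interpolation, the vectors $(1,\phi(x))$ of distinct inputs are linearly independent. So (1) and (2) force every point of that class to have a copy with the opposite label.

We will see that $\hat w$ can be made extremely small with far fewer points than this.

**Definition 1** *The* **cost** *$m(S,C,\delta)$ is the least number of added points for which $\|\hat w\|\le\delta$.*

Put $\lambda=1/(C\ell)$. After division by $C\ell$, the clean and enlarged objectives are

$$J(w,b)=\frac\lambda2\|w\|^2+L(w,b),\qquad F(w,b)=J(w,b)+\frac1\ell\sum_{(z,y)\in\mathcal A}h\big(y(w(z)+b)\big),$$

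where $L$ is the average hinge loss on $S$.

Let $H_q\subseteq H$ be the subspace of polynomials of degree at most $q$, so that $H_0=\{0\}$. Let $J_q$ be the minimum of $J$ over $H_q\times\mathbb R$, attained at $(w^{(q)},b^{(q)})$. This is the SVM for the kernel truncated at degree $q$, and it satisfies (1)–(3) with $\phi_{\le q}$ in place of $\phi$. In particular, $J_0=L(0,1)$ is the loss of the best constant.

**Definition 2** *Let $q\ge1$ and $\gamma>0$. The set $S$ has* **order** *$q$ with* **gap** *$\gamma$ if $w^{(q-1)}=0$, and $L(u,b)\le J_0-\gamma$ for some $b$ and some $u\in H_q$ with $\|u\|\le1$.*

The order is thus the first degree at which the problem stops being degenerate. Suppose that $S$ is an i.i.d. sample from a distribution on which some affine function has smaller hinge risk than every constant. By the law of large numbers, $S$ eventually has order 1 with a fixed gap. The four-point example of [1], scaled into the unit ball, has order 2 when $a_2>0$. Repeating all points of a set equally often changes neither its order nor its gap.

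**Definition 3** *Put*

$$\rho_j=\max\big\{1,\ a_j^{-1/(2j)}/j\big\},\qquad N_q=N_q(\ell)=\max\{j\ge1:\ j\rho_j^{\,q}\le\ell\},$$

*with $\rho_j=\infty$ if $a_j=0$. The kernel is* **regular** *if there is $\kappa\ge1$ such that $\rho_i\le\kappa\rho_j$ whenever $i\le j$, and $\rho_j\le\kappa^j$ whenever $\rho_j$ is finite.*

We always take $\ell$ large enough for $N_q$ to be defined. Note that $N_q\le \ell$, and that $N_1$ is the largest $j\le\ell$ with $a_j\ell^{2j}\ge1$. The following kernels are regular. For the last two rows, the bounds $j/e\le(j!)^{1/j}\le j$ give $\rho_j\asymp\max(1,j^{s/2-1})$.

| Kernel | Order of $N_1$ | Order of $N_q$ |
|---|---|---|
| $K(t)=(1+t)^p-1$ | $1$ | $1$ |
| $a_j=e^{-j^2}$ | $\log\ell$ | $\log\ell$ |
| $a_j=(j!)^{-s}$, $s>2$ | $\ell^{2/s}$ | $\ell^{2/(2+q(s-2))}$ |
| $a_j=(j!)^{-s}$, $0<s\le2$ | $\ell$ | $\ell$ |

Our aim is to show that the cost is of order $N_q$. The letter $B$ denotes constants that depend only on $K$, $q$ and $\lambda$, and may change from line to line.

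We start with the upper bound. By a *rule* we mean a finitely supported signed measure $\nu$ on $\mathbb R^d$ whose masses $\nu_z$ sum to zero. Its *size* is its number of atoms plus its total variation $|\nu|=\sum_z|\nu_z|$. The first lemma is an approximate form of the degeneracy criterion in [1, Theorem 7(a)].

**Lemma 4** *Let the weights $\omega_i\in[0,1]$ satisfy (2) and equal 1 on the negative class. Let $\nu$ be a rule of size $n$, and put*

$$v=\sum_i\omega_iy_i\phi(x_i)-\int\phi\,d\nu.$$

*One can add at most $2n$ points so that $\|\hat w\|\le2C\|v\|$ for every $C$.*

PROOF: If $\nu_z<0$, add $\lceil|\nu_z|\rceil$ positive copies of $z$, with weights in $[0,1]$ summing to $|\nu_z|$. If $\nu_z>0$, add $\lceil\nu_z\rceil$ negative copies of weight 1 and one positive copy of weight $\lceil\nu_z\rceil-\nu_z$. This uses at most $|\nu_z|+2$ points at $z$.

Over the enlarged set we have $\sum\omega y=0$ and $\sum\omega y\phi=v$. All of its $n_-$ negative points have weight 1, so $\sum\omega=2n_-$. Since $h(t)\ge\omega(1-t)$, the unnormalized objective at $(w,b)$ is at least

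$$\tfrac12\|w\|^2+2Cn_--C\langle v,w\rangle .$$

At $(0,1)$ the objective equals $2Cn_-$. Hence $\frac12\|\hat w\|^2\le C\langle v,\hat w\rangle$. $\square$

The next lemma imitates a data point by a rule of very small total variation, spread along the line through that point.

**Lemma 5** *Suppose that $\rho_j>1$ for all $j>j_0$. Let $q\ge1$, and let $M$ be an integer with $\max(N_q,j_0,q,2)\le M\le\ell$. For each $x$ in the unit ball there is a rule $\nu_x$ with at most $M+2$ atoms such that*

$$|\nu_x|\le \frac{BM}{\ell},\qquad \Big\|\phi_{\ge q}(x)-\int\phi\,d\nu_x\Big\|\le B\,2^{-M}.$$

*Its atoms have norm at most $R=\frac M2(\ell/M)^{1/q}$. Here $B$ depends only on $q$.*

PROOF: Put $\sigma=M/R$. Then $R\ge1$, $\sigma\le2$ and $\sigma^q=2^qM/\ell$.

Let $P(t)=\sum_{j=0}^M P_jt^j$ be a real polynomial with $|P|\le1$ on $[-R,R]$. Bernstein's growth inequality [10, Chapter 4] states that $|P(R\zeta)|\le|\zeta+\sqrt{\zeta^2-1}|^M$ for complex $\zeta$, where the root is chosen to make this modulus at least 1. Since $|\zeta|+\sqrt{1+|\zeta|^2}\le e^{|\zeta|}$, we obtain $|P(z)|\le e^{\sigma|z|}$ for all complex $z$. Cauchy's estimate on the circle $|z|=j/\sigma$ gives $|P_j|\le(e\sigma/j)^j$. Therefore

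$$\Big|\sum_{j=q}^MP_j\Big|\le B_0\sigma^q,\qquad B_0=\sum_{j\ge1}(2e/j)^j.$$

Consider the vector $(0,\dots,0,1,\dots,1)\in\mathbb R^{M+1}$ that begins with $q$ zeros. By the separation theorem, the last inequality says that it lies in $B_0\sigma^q$ times the convex hull of

$$\{\pm(1,t,\dots,t^M):|t|\le R\}.$$

Carathéodory's theorem now gives a signed measure $\mu$ on $[-R,R]$ with at most $M+2$ atoms and $|\mu|\le B_0\sigma^q$. Its $j$th moment is 0 for $0\le j<q$ and 1 for $q\le j\le M$. Let $\nu_x$ be the image of $\mu$ under $t\mapsto tx$.

The error has no component of degree at most $M$. For $j>M$ we have $\rho_j>1$ and $j\rho_j^q>\ell$, so

$$a_j^{-1/(2j)}=j\rho_j>j^{1-1/q}\ell^{1/q}\ge2R.$$

The squared norm of the error is thus at most

$$\sum_{j>M}a_j\big(1+|\mu|R^j\big)^2\le(1+2^qB_0)^2\sum_{j>M}4^{-j}.\qquad\square$$

For a regular kernel, either $\rho_j$ is bounded or $\rho_j\to\infty$. The second case includes polynomial kernels. In that case Maurey's sampling argument [11] shows that a bounded number of lines is enough for the whole training set.

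**Lemma 6** *Suppose that $\rho_j\to\infty$, and let $q\ge1$ and $\varepsilon>0$. There are $B_\varepsilon$ and $\ell_0$, depending only on $K,q,\varepsilon$, with the following property. For $\ell\ge\ell_0$ and any $\theta_i\in[-1,1]$, some rule $\nu$ of size at most $B_\varepsilon N_q$ satisfies*

$$\Big\|\sum_i\theta_i\phi_{\ge q}(x_i)-\int\phi\,d\nu\Big\|\le\varepsilon\ell.$$

PROOF: Draw $n=\lceil4\beta^2/\varepsilon^2\rceil$ indices independently and uniformly. The average of the corresponding vectors $\theta_i\phi_{\ge q}(x_i)$ has mean squared distance at most $\beta^2/n$ from the average over all of $S$. Fix a draw $i_1,\dots,i_n$ for which the distance is at most $\varepsilon/2$.

Apply Lemma 5 with $M=\max(N_q,M_0)$, where the constant $M_0\ge\max(j_0,q,2)$ makes its error at most $\varepsilon/2$. Put

$$\nu=\frac\ell n\sum_{r=1}^n\theta_{i_r}\nu_{x_{i_r}}.$$

This rule has the required accuracy. It has at most $n(M+2)$ atoms and total variation at most $BM$, and $M\le M_0N_q$. $\square$

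We turn to the lower bound. As in [7], we bound the damage by evaluating $F$ at a comparison function. Since the added points are unconstrained, our function will depend on them. It is close to $w^{(q)}$ in $H$, has moderate size on a large ball, and vanishes at every added point outside that ball. The construction is given in Appendix A, and yields the following estimate.

**Lemma 7** *Let $K$ be regular, $q\ge1$ and $\lambda>0$. There are $\eta_0\in(0,1]$ and $B$, depending only on $K,q,\lambda$, with the following property. Let $p$ be an odd positive integer, let $D\ge(q+2)p$ be an integer with $\rho_D<\infty$, and let $0<\eta\le\eta_0$. If $m$ points are added, and at most $p$ distinct added inputs have norm greater than $p\rho_D/\eta$, then*

$$\min F\le J_q+B\eta+B\,\frac m\ell\Big(\frac{\rho_D}{\eta}\Big)^q.$$

**Lemma 8** *Let $K$ be regular and $q\ge1$. For any $m\le N_q$ added points,*

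$$\min F\le J_q+B\,(m/N_q)^{1/(q+1)}.$$

PROOF: The case $m=0$ is clear. Put $c_0=\min\{1/(2q+4),\eta_0^{q+1}\}$. If $m>c_0N_q$, the bound follows from $F(0,0)=1+m/\ell\le2$.

Otherwise, apply Lemma 7 with $D=N_q$, with $\eta=(m/N_q)^{1/(q+1)}$, and with $p$ the odd member of $\{m,m+1\}$. Since $\rho_D^q\le\ell/N_q$, the last term there is at most $B(m/N_q)\eta^{-q}=B\eta$. $\square$

**Theorem 9** *Let $K$ be regular, and fix $q\ge1$, $\gamma>0$ and $\lambda>0$. There are $c,\delta_0>0$, and for each $\delta\in(0,\delta_0]$ there are $c'$ and $\ell_0$, such that the following holds in every dimension. If $S$ has $\ell\ge\ell_0$ points, order $q$ and gap $\gamma$, and $C=1/(\lambda\ell)$, then*

$$c\,N_q(\ell)\ \le\ m(S,C,\delta)\ \le\ c'\,N_q(\ell).$$

*The lower bound also holds for every larger $C$. The upper bound uses only the assumption $w^{(q-1)}=0$.*

PROOF:
(Upper bound) If $\rho_j$ is bounded, then $N_q\asymp\ell$, and it is enough to add a positive copy of each negative point.

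Suppose instead that $\rho_j\to\infty$. The pair $(0,1)$ solves the problem truncated at degree $q-1$. By (1)–(3), there are weights that satisfy the hypothesis of Lemma 4 and have $\sum\omega_iy_i\phi_{\le q-1}(x_i)=0$. Apply Lemma 6 with $\theta_i=\omega_iy_i$ and $\varepsilon=\lambda\delta/2$. Lemma 4 then gives $\|\hat w\|\le2C\varepsilon\ell=\delta$, using at most $2B_\varepsilon N_q$ points.

(Lower bound) Throughout this part, $F$ and $J_q$ are formed with the fixed value $\lambda$. Take $(u,b)$ from Definition 2, and put $t=\min(1,\gamma/\lambda)$ and $\gamma'=t\gamma/4$. Evaluating $J$ at $t(u,b)+(1-t)(0,1)$ and using the convexity of $L$, we get

$$J_q\le\tfrac12\lambda t^2+J_0-t\gamma\le J_0-2\gamma'.$$

Put $\delta_0=\gamma'/\beta$. Suppose that the added points give $\|\hat w\|\le\delta_0$ for some $C\ge1/(\lambda\ell)$. The normalized objective for this $C$ lies between $L$ and $F$. Hence

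$$\min F\ \ge\ L(\hat w,\hat b)\ \ge\ L(0,\hat b)-\beta\delta_0\ \ge\ J_q+\gamma'.\tag{4}$$

By Lemma 8, either $m>N_q$ or $m\ge(\gamma'/B)^{q+1}N_q$. $\square$

Since $w^{(0)}=0$ always holds, $O(N_1)$ points suffice for every training set. For the linear kernel $N_1=1$, in agreement with [1].

Two consequences of the theorem may be unexpected. First, increasing the coefficients $a_j$ gives outliers longer feature vectors, yet it can only increase $N_q$. The SVM uses its high-degree terms to bend around the outliers. Second, $N_q$ is nonincreasing in $q$. When $a_j=(j!)^{-4}$, erasing a linear signal takes about $\ell^{1/2}$ points, while erasing the exclusive-or pattern of [1] takes only about $\ell^{1/3}$.

## 3 The Degenerating Staircase

We now ask what can be done with too few points to make the problem degenerate. It turns out that each $N_q$ is a threshold, whatever the order of the data: it is the price of removing the terms of degree $q$ and higher from the kernel.

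**Theorem 10** *Let $K$ be regular, fix $q\ge1$ and $\lambda>0$, and put $C=1/(\lambda\ell)$. Suppose that $m=m(\ell)$ satisfies*

$$m/N_{q+1}\to\infty,\qquad m/N_q\to0.$$

*Then the following hold as $\ell\to\infty$, uniformly over all dimensions and all training sets $S$ in the unit ball.*

*a. For every collection of at most $m$ added points, $J(\hat w,\hat b)\le J_q+o(1)$.*

*b. For some collection of at most $m$ added points, $\|\hat w-w^{(q)}\|=o(1)$ and $J(\hat w,\hat b)=J_q+o(1)$.*

PROOF:
(a) We have $J(\hat w,\hat b)\le\min F$, and Lemma 8 applies.

(b) The hypothesis gives $N_{q+1}=o(N_q)$. So $\rho_j$ is unbounded, and hence tends to infinity. Let $\omega_i$ be the weights of the problem truncated at degree $q$, and put

$$v=\frac1\ell\sum_i\omega_iy_i\phi_{\ge q+1}(x_i).$$

Conditions (1)–(3) give $J_q=\frac1\ell\sum\omega_i-\frac\lambda2\|w^{(q)}\|^2$. Using $h(t)\ge\omega_i(1-t)$, we find for all $(w,b)\in H\times\mathbb R$ that

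$$\begin{aligned}J(w,b)&\ge\frac\lambda2\|w\|^2+\frac1\ell\sum_i\omega_i-\langle\lambda w^{(q)}+v,w\rangle\\&=J_q+\frac\lambda2\|w-w^{(q)}\|^2-\langle v,w\rangle.\end{aligned}\tag{5}$$

We choose added points whose loss cancels the last term. Fix $\varepsilon>0$, and let $\nu$ be the rule given by Lemma 6 for $q+1$ and $\theta_i=\omega_iy_i$. At each atom $z$, add $\lceil|\nu_z|\rceil$ points of *each* label. This takes at most $2B_\varepsilon N_{q+1}$ points, which is less than $m$ for large $\ell$.

Since $h(t)+h(-t)\ge|t|$ and $\sum\nu_z=0$, the contribution of these points to $F(w,b)$ is at least

$$\frac1\ell\sum_z|\nu_z|\,|w(z)+b|\ \ge\ \frac1\ell\sum_z\nu_zw(z)\ \ge\ \langle v,w\rangle-\varepsilon\|w\|.$$

Together with (5), this gives

$$F(w,b)\ge J_q+\frac\lambda2\|w-w^{(q)}\|^2-\varepsilon\|w\|.$$

Now $\min F\le J_q+o(1)$ by Lemma 8, and $\|\hat w\|\le2/\sqrt\lambda$ because $F(0,0)\le2$. Therefore

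$$\frac\lambda2\|\hat w-w^{(q)}\|^2\le\frac{2\varepsilon}{\sqrt\lambda}+o(1).$$

All estimates are uniform in $S$ and $d$, so we may let $\varepsilon$ tend to zero slowly with $\ell$. This proves the first claim.

Finally, $v$ is orthogonal to $w^{(q)}$ and $\|v\|\le\beta$. So (5) gives $J(\hat w,\hat b)\ge J_q-\beta\|\hat w-w^{(q)}\|$. With part (a), this proves the second claim. $\square$

Thus, when $a_j=(j!)^{-s}$ with $s>2$, the worst value of the clean objective after $\ell^\alpha$ additions is asymptotically a step function of $\alpha$. It equals $J_q+o(1)$ whenever

$$\frac{2}{2+(q+1)(s-2)}<\alpha<\frac{2}{2+q(s-2)}.$$

Within one step, multiplying the number of added points by a power of $\ell$ does no further damage.

## 4 Fixed Penalties and Further Remarks

Exact degeneracy does not depend on $C$ [1]. For factorial coefficients the order of the cost has a similar property. In fixed dimension it is the same over a wide range of penalties, including every fixed $C$, and it does not grow if $\hat w$ is required to be polynomially small.

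**Theorem 11** *Let $a_j=(j!)^{-s}$ with $s>2$, and fix $d$, $q$, $\gamma$ and $r\ge1$. There are $c,c',\delta_0>0$ such that, for all large $\ell$ and every $S$ of order $q$ and gap $\gamma$,*

$$c\,\ell^{2/(2+q(s-2))}\ \le\ m(S,C,\delta)\ \le\ c'\,\ell^{2/(2+q(s-2))}$$

*whenever $1/\ell\le C\le\ell^r$ and $\ell^{-r}\le\delta\le\delta_0$. One collection of added points gives the upper bound for all these $C$ and $\delta$.*

PROOF: The lower bound is Theorem 9 with $\lambda=1$. For the upper bound, take $\theta_i=\omega_iy_i$ as in the proof of that theorem. By Lemma 4, it suffices to approximate $\sum\theta_i\phi_{\ge q}(x_i)$ to within $\ell^{-2r}/2$ by a rule of size $O(N_q)$. We treat degree $q$ and the higher degrees separately.

The vectors $\theta_i\phi_q(x_i)$ lie in a space of dimension at most $(q+1)^d$. By Carathéodory's theorem, their average is a convex combination of $O(1)$ of them. For each of these, write $\phi_q=\phi_{\ge q}-\phi_{\ge q+1}$ and apply Lemma 5 twice, once for $q$ with $M=N_q$ and once for $q+1$ with $M=N_{q+1}$. Combining the rules and multiplying by $\ell$ gives a rule of size $O(N_q)$. It approximates $\sum\theta_i\phi_q(x_i)$ with error $O(\ell\,2^{-N_{q+1}})$.

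Next put $n=\lceil\log\ell\rceil$. The projections of the vectors $\theta_i\phi_{\ge q+1}(x_i)$ onto $H_n$ lie in a space of dimension at most $(n+1)^d$. Their average is therefore a convex combination of $O(\log^d\ell)$ of them. The same combination of the unprojected vectors differs from the average of all the unprojected vectors by at most

$$2\Big(\sum_{j>n}a_j\Big)^{1/2}=O\big((n!)^{-s/2}\big).$$

Apply Lemma 5 to each selected point, for $q+1$ with $M=N_{q+1}$. After combining the rules and multiplying by $\ell$, we obtain a rule of size $O(N_{q+1}\log^d\ell)=o(N_q)$.

The sum of the two rules has error $O\big(\ell\,2^{-N_{q+1}}+\ell\,(n!)^{-s/2}\big)$, which decays faster than every power of $\ell$. $\square$

The resulting machine classifies like a degenerate one. Suppose that the class proportions differ by at least a constant $\Delta>0$, and take $\delta=\ell^{-r}$. Then

$$L(0,\hat b)\le F(0,1)+\beta\delta\le J_0+2m/\ell+\beta\delta=J_0+o(1).$$

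For $b\le1$ we have $L(0,b)\ge J_0+\Delta(1-b)$. Hence $\hat b\ge1-o(1)$, and the whole unit ball is assigned to the larger class.

Theorem 9 of [1] gives conditions under which a degenerating point must lie far from the data. The following is a counterpart for these kernels.

**Theorem 12** *Let $a_j=(j!)^{-s}$ with $s>2$, and fix $q$, $\gamma$ and $A>0$. Take $\delta_0$ from Theorem 9 with $\lambda=1$. There is $c>0$ such that the following holds for all large $\ell$, all $C\ge1/\ell$ and every $S$ of order $q$ and gap $\gamma$. If at most $AN_q$ added points give $\|\hat w\|\le\delta_0$, then at least $cN_q$ distinct added inputs have norm at least $cN_q^{s/2}$.*

PROOF: Take $\gamma'$ as in (4), and fix $\eta\le\eta_0$ so that $B\eta\le\gamma'/3$ in Lemma 7. For a constant $\theta>0$, choose an odd $p\in[\theta N_q,2\theta N_q]$ and put $D=(q+2)p$. Since $\rho_j\asymp j^{s/2-1}$ and $N_q\rho_{N_q}^q\le\ell$, the last term in Lemma 7 is $O\big(A\eta^{-q}\theta^{q(s/2-1)}\big)$. Choose $\theta$ to make it at most $\gamma'/3$.

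The conclusion of Lemma 7 would now contradict (4). So more than $p$ distinct added inputs have norm greater than $p\rho_D/\eta\asymp N_q^{s/2}$. $\square$

The points supplied by Lemma 5 have norm $O(N_q^{s/2})$, so this distance has the right order. For $q=1$ it is of order $\ell$, whatever the value of $s>2$. In practice, then, a check on the norms of the inputs would expose these collections of points.

We close with two limitations. We have not determined the leading constants in Theorems 9 and 11. Also, some regularity of the coefficients is necessary. Take $K(t)=t+\cosh t-1$, whose only odd term is linear, and for which $N_1\ge\ell-1$. Let $S$ consist of $\ell/2$ copies each of $(x,1)$ and $(-x,-1)$, where $|x|=1$. This set has order 1 with a fixed gap. Add the two points $(z,-1)$ and $(-z,1)$, where $z=\ell x/2$. Since $\phi(z)-\phi(-z)=2\phi_1(z)$, conditions (1)–(3) hold with all weights equal to 1, $w=0$ and $b=0$. Two points therefore give exact degeneracy.

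## A Proof of Lemma 7

We estimate norms in $H$ through polynomial coefficients, a method used for dot-product kernels in [12].

A homogeneous polynomial $f_n$ of degree $n$ is represented by a unique symmetric tensor. Write $[f_n]$ for the Frobenius norm of that tensor. Then

$$\Big\|\sum_n f_n\Big\|^2=\sum_n\frac{[f_n]^2}{a_n}.$$

Symmetrization is an orthogonal projection, so $[fg]\le[f][g]$ for homogeneous $f$ and $g$. For a polynomial $f=\sum f_n$ and a power series $G(t)=\sum G_nt^n$, write $f\preceq G$ if $[f_n]\le G_n$ for all $n\ge0$. This relation is preserved by products.

PROOF:
(Construction) Put $\tau=\eta/\rho_D\le1$ and $R=p/\tau$. Since $p$ is odd,

$$\psi(t)=\tau^{-1}\sin\big(p\arcsin(t/R)\big)$$

is a polynomial of degree $p$. Up to sign, it is $\tau^{-1}T_p(t/R)$, where $T_p$ is the Chebyshev polynomial. It is odd, its linear coefficient is 1, and $|\psi|\le1/\tau$ on $[-R,R]$. For odd $i$ with $3\le i\le p$, its coefficient of $t^i$ has modulus

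$$\frac{p(p^2-1^2)(p^2-3^2)\cdots(p^2-(i-2)^2)}{\tau\,R^i\,i!}\le\frac{\tau^{i-1}}{i!}.$$

Hence $\psi(u\cdot x)\preceq te^{\tau t}$, as a polynomial in $x$, whenever $|u|\le1$.

Let $Z$ be the set of distinct added inputs of norm greater than $R$, so that $|Z|\le p$. Define

$$\Pi(x)=\prod_{z\in Z}\Big(1-\frac{z\cdot x}{|z|^2}\Big)\Big(1+\frac{z\cdot x}{|z|^2}\Big).$$

This polynomial equals 1 at the origin, vanishes on $Z$, and takes values in $[0,1]$ for $|x|\le R$. Also $\Pi\preceq e^{2pt/R}=e^{2\tau t}$.

For $|u|\le1$, put

$$g_u(x)=\Pi(x)\sum_{j=1}^qa_j\,\psi(u\cdot x)^j.$$

It has no constant term, and its degree is at most $(q+2)p\le D$. Regularity and $\rho_D<\infty$ give $a_n>0$ for all $1\le n\le D$, so $g_u\in H$. Every added input $z$ lies either in $Z$ or in the ball of radius $R$. Therefore

$$|g_u(z)|\le K(1)\,\tau^{-q}\quad\text{at every added input }z.\tag{6}$$

(Norm estimate) Fix $1\le j\le q$. The polynomial $\Pi(x)\psi(u\cdot x)^j$ has lowest homogeneous part $(u\cdot x)^j$, and it satisfies $\Pi(x)\psi(u\cdot x)^j\preceq t^je^{(q+2)\tau t}$. Thus

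$$\big\|\Pi(x)\psi(u\cdot x)^j-(u\cdot x)^j\big\|\le\sum_{i=1}^{D-j}\frac{((q+2)\tau)^i}{i!}\,a_{i+j}^{-1/2}.\tag{7}$$

Write $n=i+j$, and note that $n\le(q+1)i$. The two regularity conditions give

$$a_n^{-1/2}\le n^n\rho_n^{\,j}\rho_n^{\,i}\le n^n\kappa^{qn}(\kappa\rho_D)^i.$$

Moreover,

$$n^n\le e^nn!\le e^nn^q\,i!\le e^{(q+1)n}\,i!.$$

Since $\tau\rho_D=\eta$, the $i$th term of (7) is at most $(B_1\eta)^i$, where

$$B_1=(q+2)\,\kappa\,\big(e^{q+1}\kappa^q\big)^{q+1}.$$

Set $\eta_0=1/(2B_1)$. The sum in (7) is then at most $2B_1\eta$. Multiplying by $a_j$ and summing over $j$, we obtain

$$\|g_u-\phi_{\le q}(u)\|\le2K(1)B_1\eta.\tag{8}$$

(Comparison) By (1),

$$w^{(q)}=\frac1{\lambda\ell}\sum_i\omega_iy_i\phi_{\le q}(x_i),$$

so $\|w^{(q)}\|\le\beta/\lambda$. We may take $|b^{(q)}|\le1+\beta^2/\lambda$, because moving a threshold outside this range to the nearer endpoint does not increase any clean loss. Put

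$$g=\frac1{\lambda\ell}\sum_i\omega_iy_i\,g_{x_i}.$$

By (8), $\|g-w^{(q)}\|\le B\eta$. The loss $L$ is $\beta$-Lipschitz in $w$, and both $g$ and $w^{(q)}$ have norm at most $B$. Hence $J(g,b^{(q)})\le J_q+B\eta$.

By (6), the loss of each added point at $(g,b^{(q)})$ is at most

$$1+|b^{(q)}|+K(1)\tau^{-q}/\lambda\le B\tau^{-q}.$$

It follows that

$$\min F\le F(g,b^{(q)})\le J_q+B\eta+B\,\frac m\ell\Big(\frac{\rho_D}\eta\Big)^q.\qquad\square$$
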